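# Data augmentation for correctly specified Bayesian quantile regression has polylogarithmic warm-start mixing time for every design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data augmentation and sandwich algorithms for Bayesian quantile regression with a flat prior and a fixed scale parameter. The design is an arbitrary $n\times p$ matrix of full column rank, and the responses are drawn from the asymmetric Laplace model. For each fixed quantile level we prove that, with high probability, both chains mix from a warm start in $O(\log^9 n)$ iterations, with a constant that depends on neither $p$ nor the design. The same bound holds for the integrated autocorrelation time of every linear or quadratic function of the coefficients. With $n+p$ in place of $n$, it also holds for the Bayesian lasso Gibbs sampler when the hyperparameters are known and the coefficients are drawn from the prior. The main step is a high-probability bound on the posterior covariance, in all directions at once. Examples show that a logarithmic factor is necessary and that the conclusion can fail under misspecification.

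## 1 Introduction

Hobert and Khare (2015) (hereafter H&K) proved geometric ergodicity for two Markov chains that explore the quantile regression posterior of Yang, Wang and He (2016). Here we ask how many iterations these chains need when the regression is large.

Let $X$ be an $n\times p$ matrix with rows $x_i^T$, and let $y\in\mathbb R^n$. Fix $\tau\in(0,1)$ and $\sigma>0$, and put $\rho_\tau(u)=u[\tau-I(u<0)]$. When $X$ has full column rank, the flat prior gives the proper posterior

$$\pi(\beta)\propto\exp\Big\{-\frac1\sigma\sum_{i=1}^n\rho_\tau(y_i-x_i^T\beta)\Big\}.$$

Write $\mathrm{GIG}(q,a,b)$ for the density on $(0,\infty)$ proportional to $w^{q-1}e^{-(aw+b/w)/2}$. Set $\theta_1=\frac{1-2\tau}{\tau(1-\tau)}$, $\theta_2^2=\frac2{\tau(1-\tau)}$ and $D=\mathrm{diag}\{(\sigma\theta_2^2z_i)^{-1}\}$. The data augmentation (DA) algorithm, which goes back to Kozumi and Kobayashi (2011), updates $\beta_t=\beta$ as follows.

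---

Iteration $t+1$ of the DA algorithm:

1. Draw independent $z_i\sim\mathrm{GIG}\Big(\frac12,\ \frac{\theta_1^2+2\theta_2^2}{\sigma\theta_2^2},\ \frac{(y_i-x_i^T\beta)^2}{\sigma\theta_2^2}\Big)$ for $i=1,\dots,n$.
2. Draw $\beta_{t+1}\sim\mathrm N_p\big((X^TDX)^{-1}X^TD(y-\theta_1z),\ (X^TDX)^{-1}\big)$.

---

H&K's sandwich algorithm replaces $z$ by $gz$ between the two steps, where

$$g\sim\mathrm{GIG}\Big(\frac{n+p}2,\ \frac2\sigma\sum_iz_i+\theta_1^2z^TQz,\ y^TQy\Big),\qquad Q=D-DX(X^TDX)^{-1}X^TD.$$

Denote the two Markov operators by $K$ and $K^*$. They are self-adjoint on $L^2(\pi)$, and the theory of sandwich algorithms gives $0\preceq K^*\preceq K$ (Khare and Hobert, 2011).

H&K's conclusion, $\|K^*\|\le\|K\|<1$, does not quantify the effect of $n$, $p$ or $X$. Quantitative results exist for related chains:

- For probit regression, see Qin and Hobert (2019) and Ascolani and Zanella (2025).
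- For the Bayesian lasso with unknown variance, Lee and Zhang (2024) obtain a warm-start bound of order $p^2(p\log p+n\log n)^2$. Cui and Qin (2025) treat lasso models with log-concave likelihoods. These results do not assume that the responses follow the model.
- For quantile regression, Tang and Yang (2022) analyze a Langevin algorithm when $p$ is small enough for the posterior to be close to normal.

We leave the design unrestricted and assume instead that the responses follow the model. Three settings are covered.

**(A) Flat prior.** $X$ has full column rank and $y=X\beta^\circ+e$. The vector $\beta^\circ$ is arbitrary, and the $e_i$ are independent with density proportional to $e^{-\rho_\tau(\cdot)/\sigma}$.

**(B) Normal prior.** The likelihood is as in (A), $X$ is arbitrary, and $\beta^\circ$ is drawn from a nonsingular normal prior. Here $\pi$ is the resulting posterior, and Step 2 of the DA algorithm incorporates the prior.

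**(C) Bayesian lasso.** $X$ is arbitrary, $y\sim\mathrm N_n(X\beta^\circ,\sigma^2I)$, and the $\beta^\circ_j$ are drawn independently from the prior density $\frac{\lambda_0}2e^{-\lambda_0|\cdot|}$. Here $K$ is the Gibbs sampler of Park and Casella (2008) with $\sigma$ and $\lambda_0$ held fixed, and we set $\tau=1/2$.

Put $N=n$ in (A) and $N=n+p$ in (B) and (C), and let

$$\ell=1/\min\{\tau,1-\tau\}.$$

Throughout, $C$ and $c$ are positive universal constants whose values may change from line to line. We write $\mathcal E_P(f)=\int f\,(f-Pf)\,d\pi$ and $\mathrm{osc}(f)=\sup f-\inf f$. Our main result is a weak Poincaré inequality in the sense of Röckner and Wang (2001); see also Andrieu et al. (2022).

**Theorem 1.** *Assume (A), (B) or (C), and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $y$, every bounded $f$ and every $\gamma\in(0,1)$ satisfy*

$$\mathrm{Var}_\pi(f)\le C\ell^3\log^8\Big(\frac{\ell N}{\delta\gamma}\Big)\,\mathcal E_P(f)+\gamma\,\mathrm{osc}(f)^2.\tag{1}$$

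*Here $P=K$, and in (A) one may also take $P=K^*$.*

**Corollary 1.** *On the event in Theorem 1, the following statements hold.*

*(i) If $\mu$ is a probability measure with $\mu\le M\pi$, and $\epsilon\in(0,1)$, then $\|\mu P^t-\pi\|_{TV}\le\epsilon$ for all*

$$t\ge C\ell^3\log^9\Big(\frac{\ell NM}{\delta\epsilon}\Big).$$

*(ii) If $f$ has mean $0$, variance $1$ and $\|f\|_{L^4(\pi)}\le R$, then the stationary chain satisfies*

$$\sum_{t\ge0}\mathrm{Corr}\big(f(\beta_0),f(\beta_t)\big)\le C\ell^3\log^9\Big(\frac{\ell NR}{\delta}\Big).$$

Because $\pi$ is log-concave, $R$ can be taken to be a universal constant for all standardized polynomials of degree at most two (Carbery and Wright, 2001). So, for fixed $\tau$, a stationary run estimates posterior means and covariances with only a polylogarithmic loss relative to independent sampling. The design may be collinear, may have leverages near one, and may have $p$ as large as $n$, or much larger in (B) and (C).

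The main ingredient concerns the posterior itself.

**Theorem 2.** *Assume (A), and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\mathrm{Cov}(\beta\mid y)\preceq C\ell^3\log^5(2n/\delta)\,\sigma^2(X^TX)^{-1}.$$

A bound of this form for the *expected* posterior covariance follows from the law of total variance. However, the direction of largest variance depends on $y$, and Markov's inequality loses a factor of $p$ in controlling it. We avoid this loss by integrating by parts in the data.

The proof uses several ideas from convex geometry. The duality argument in Lemma 1 is the $L^2$ method, as used by Cordero-Erausquin, Fradelizi and Maurey (2004). Controlling a random covariance matrix through third moments and traces of powers is an idea from stochastic localization (Eldan, 2013; Chen, 2021). The closest result to Theorem 2 that we know is due to Barthe and Klartag (2020), who treat *even* log-concave perturbations of products of normal mixtures. Our posteriors have no such symmetry. Transferring a Poincaré inequality to a two-block Gibbs sampler is familiar when the latent variable is a Gaussian observation of the state (Chen et al., 2022).

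Section 2 puts the three settings in a common form. Theorem 2 is proved in Section 3, and Theorem 1 and its corollary in Section 4. Section 5 describes the limits of the results.

## 2 The posterior as a section of a product measure

Let $\kappa=1-2\tau$ and $\mathcal L\subset\{1,\dots,N\}$. Define

$$\varphi_i(t)=|t|-\kappa t\quad(i\in\mathcal L),\qquad\varphi_i(t)=t^2/2\quad(i\notin\mathcal L),\qquad U(r)=\sum_{i=1}^N\varphi_i(r_i).$$

Let $\nu$ be the product probability measure on $\mathbb R^N$ with density proportional to $e^{-U}$. Fix a $p$-dimensional subspace $V\subset\mathbb R^N$, with orthogonal projection $H$, and put $h_i=H_{ii}$. We call a translate of $V$ a *section*. The conditional law of $\nu$ on a section has density proportional to $e^{-U}$ there.

In the three settings, map $\beta$ to

$$r=\frac{y-X\beta}{2\sigma},\qquad r=\Big(\frac{y-X\beta}{2\sigma},\ B_0^{-1/2}(\beta-b_0)\Big),\qquad r=\Big(\lambda_0\beta,\ \frac{y-X\beta}\sigma\Big),$$

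respectively, where $\mathrm N_p(b_0,B_0)$ is the prior in (B). In each case $\mathcal L$ indexes the first block. The map is an affine bijection onto a section, $V$ does not depend on $y$, and the posterior becomes the conditional law on that section. Moreover, the image of $\beta^\circ$ has law $\nu$. Hence *the posterior is the conditional law of $\nu$ on the section through a $\nu$-distributed point.* This is our only use of correct specification.

We continue to call this conditional law $\pi$, and write $\langle\cdot\rangle$ for its expectation. A coordinate with $h_i=0$ is constant on each section and has no effect on the DA chain. We delete such coordinates, so that $h_i>0$ for all $i$.

The latent data come from the identity

$$\int_0^\infty(2\pi w)^{-1/2}e^{-w/2-t^2/(2w)}\,dw=e^{-|t|}.\tag{2}$$

Given $r$, let $w_i\sim\mathrm{GIG}(\frac12,1,r_i^2)$ independently for $i\in\mathcal L$. In all three settings, the DA algorithm alternates draws of $w$ given $r$ and of $r$ given $w$. In (A) and (B) the correspondence is $w_i=z_i/\{2\sigma\tau(1-\tau)\}$. Consequently,

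$$\mathcal E_K(f)=\mathrm E\,\mathrm{Var}(f\mid w)=\min_g\mathrm E\{f(r)-g(w)\}^2.\tag{3}$$

Let $\Gamma$ be the covariance matrix of $\pi$. Its range is $V$, and $\Gamma^{-1}$ denotes its inverse on $V$. Klartag (2023) proved that every isotropic log-concave measure on $\mathbb R^p$ has Poincaré constant at most $C\log(2p)$. Thus, with $\Psi=C\log(2N)\ge1$, every locally Lipschitz $F$ satisfies

$$\mathrm{Var}_\pi(F)\le\Psi\,\langle\nabla F^T\,\Gamma\,\nabla F\rangle.\tag{4}$$

We also need a smooth version of $\pi$. For $0<\eta\le1/N$, let $|t|_\eta=(t^2+\eta^2)^{1/2}$. Replacing $|t|$ by $|t|_\eta$ defines $\varphi_{i,\eta}$, $U_\eta$, $\pi_\eta$ and $\langle\cdot\rangle_\eta$. Since $U\le U_\eta\le U+1$, we have

$$e^{-1}\pi\le\pi_\eta\le e\,\pi,$$

and (4) holds for $\pi_\eta$ with the same $\Gamma$ and with $e\Psi$ in place of $\Psi$. We abbreviate $\varphi_i'(r_i)$ to $\varphi_i'$, and similarly for other functions of one coordinate.

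**Lemma 1.** *Fix a section. There is a family of smooth, compactly supported, $V$-valued vector fields $v$ on the section such that $\sum_i\langle\varphi_{i,\eta}''v_i^2\rangle_\eta\le1$ and*

$$\mathrm{Var}_{\pi_\eta}(F)^{1/2}=\sup_v\,\langle v\cdot\nabla F\rangle_\eta$$

*for every smooth $F\in L^2(\pi_\eta)$. The family can be chosen to satisfy either one of the following:*

*(a) $\langle v^T\Gamma^{-1}v\rangle_\eta\le e\Psi$;*

*(b) $\langle|v|^2\rangle_\eta\le e\Psi\|\Gamma\|$ and $\langle\|\nabla v\|_{HS}^2\rangle_\eta\le1$.*

*Proof.* Give $V$ the inner product defined by $\Gamma^{-1}$ for (a), and the Euclidean one for (b). Directional derivatives do not depend on this choice. In the chosen geometry, let $A=\Delta-\nabla U_\eta\cdot\nabla$, and take the fields $v=\nabla u$ with $u\in C_c^\infty$ and $\langle(Au)^2\rangle_\eta\le1$.

The functions $Au$, $u\in C_c^\infty$, are dense among the mean-zero functions in $L^2(\pi_\eta)$. Indeed, if $f$ is orthogonal to all of them, then $f$ is smooth and $Af=0$ by elliptic regularity. Then $\langle|\nabla(\chi f)|^2\rangle_\eta=\langle f^2|\nabla\chi|^2\rangle_\eta$ for every cutoff function $\chi$, which forces $f$ to be constant. Since $-\langle F\,Au\rangle_\eta=\langle v\cdot\nabla F\rangle_\eta$, the variance formula follows.

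Integration by parts gives Bochner's identity,

$$\langle(Au)^2\rangle_\eta=\langle\|\nabla v\|_{HS}^2\rangle_\eta+\sum_i\langle\varphi_{i,\eta}''v_i^2\rangle_\eta.$$

Finally, $\langle|\nabla u|^2\rangle_\eta=-\langle u\,Au\rangle_\eta\le\mathrm{Var}_{\pi_\eta}(u)^{1/2}$. So $\langle|\nabla u|^2\rangle_\eta$ is at most the Poincaré constant of $\pi_\eta$ in the chosen geometry. This constant is at most $e\Psi$ in (a) and $e\Psi\|\Gamma\|$ in (b). □

## 3 The posterior covariance

Fix a section. Let $\bar r=\langle r\rangle$ and $s_i=\Gamma_{ii}^{1/2}$. Choose an orthonormal basis $u_1,\dots,u_p$ of $V$ with $\Gamma u_a=\lambda_au_a$, and write $u_{ai}$ for the $i$th coordinate of $u_a$. Define

$$\xi_a=\lambda_a^{-1/2}u_a^T(r-\bar r),\qquad T_{iab}=\mathrm{Cov}_\pi(\varphi_i',\ \xi_a\xi_b).$$

The vector $\xi$ is isotropic and log-concave. The numbers $T_{iab}$ describe how $\Gamma$ changes when the section is moved, so we bound them first.

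**Lemma 2.** *There are positive numbers $d_i$, with $d_i\le C$ for $i\notin\mathcal L$ and*

$$d_i(\bar r_i^2+s_i^2)\le Cs_i\qquad(i\in\mathcal L),\tag{5}$$

*such that, for every $\alpha\in\mathbb R^N$ and every $a$,*

$$\mathrm{Var}_\pi\Big(\sum_i\alpha_i\varphi_i'\Big)\le\sum_id_i\alpha_i^2,\tag{6}$$

$$\sum_{i,b}T_{iab}^2/d_i\le C\Psi.\tag{7}$$

*Proof.* An isotropic log-concave density in one or two dimensions is bounded by $Ce^{-c|x|}$ (see, e.g., Kim and Samworth, 2016). Let $\theta\in\mathbb R^p$ be a unit vector. Apply this bound to the marginal of $\xi$, of dimension at most two, that determines $r_i$ and $\theta\cdot\xi$. Under the finite measure $\{1+(\theta\cdot\xi)^2\}\pi$, the coordinate $r_i$ then has density at most $Cs_i^{-1}e^{-c|t-\bar r_i|/s_i}$.

For $i\in\mathcal L$, the measure $\varphi_{i,\eta}''(t)\,dt$ has mass $2$ and concentrates at zero as $\eta\to0$. Since $\pi_\eta\le e\pi$, we obtain

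$$\limsup_{\eta\to0}\big\langle\varphi_{i,\eta}''\{1+(\theta\cdot\xi)^2\}\big\rangle_\eta\le d_i\tag{8}$$

with $d_i=Cs_i^{-1}e^{-c|\bar r_i|/s_i}$. These numbers satisfy (5). For $i\notin\mathcal L$, (8) holds with $d_i=2e$.

Take $F=\sum_i\alpha_i\varphi_{i,\eta}'$. Then $v\cdot\nabla F=\sum_i\alpha_i\varphi_{i,\eta}''v_i$. Lemma 1 and Cauchy–Schwarz give $\mathrm{Var}_{\pi_\eta}(F)\le\sum_i\alpha_i^2\langle\varphi_{i,\eta}''\rangle_\eta$. Let $\eta\to0$, and use dominated convergence and (8), to get (6).

Next let $B$ be an $N\times p$ matrix with rows $B_i$. Put $\psi_{i,\eta}=\varphi_{i,\eta}'-\langle\varphi_i'\rangle$ and $F_\eta=\sum_i\psi_{i,\eta}\,(B_i\cdot\xi)$. Then

$$v\cdot\nabla F_\eta=\sum_i\varphi_{i,\eta}''\,v_i\,(B_i\cdot\xi)+\sum_b\Big(\sum_iB_{ib}\psi_{i,\eta}\Big)\frac{u_b^Tv}{\sqrt{\lambda_b}}.$$

By Lemma 1(a) and Cauchy–Schwarz,

$$\mathrm{Var}_{\pi_\eta}(F_\eta)^{1/2}\le\Big\{\sum_i\big\langle\varphi_{i,\eta}''(B_i\cdot\xi)^2\big\rangle_\eta\Big\}^{1/2}+\Big\{e\Psi\sum_b\Big\langle\Big(\sum_iB_{ib}\psi_{i,\eta}\Big)^2\Big\rangle_\eta\Big\}^{1/2}.$$

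Let $\eta\to0$, using (8) for the first term and (6) for the second. The limit function $F_0$ satisfies $\mathrm{Var}_\pi(F_0)\le C\Psi\sum_id_i|B_i|^2$. On the other hand,

$$\sum_{i,b}B_{ib}T_{iab}=\mathrm{Cov}_\pi(\xi_a,F_0)\le\mathrm{Var}_\pi(F_0)^{1/2}.$$

The choice $B_{ib}=T_{iab}/d_i$ proves (7). □

We now let the section be random. Regard $\bar r$ and $\Gamma$ as functions on $\mathbb R^N$ that are constant on sections.

**Proposition 1.** *For every subspace $V$ and every integer $q\ge\log(2N)$,*

$$\nu\big(\|\Gamma\|>C\ell^3q^5\big)\le e^{-q}.$$

*Proof.* We derive an identity for $\mathrm E_\nu\,\mathrm{tr}\,\Gamma^{q+1}$, and then bound its right-hand side by lower powers of $\Gamma$.

Define

$$S_i(t)=\frac{1+|t|+\kappa t}{1-\kappa^2}\quad(i\in\mathcal L),\qquad S_i(t)=1\quad(i\notin\mathcal L).$$

Each $S_i$ is $\ell$-Lipschitz, and $S_*:=1/(1-\kappa^2)$ lies in $[1,\ell]$. A direct calculation shows that $S_i\varphi_i'-S_i'=t-\mathrm E_\nu r_i$ for $t\ne0$. Integration by parts therefore gives Stein's identity,

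$$\mathrm E_\nu\{(r_i-\mathrm E_\nu r_i)F\}=\mathrm E_\nu\{S_i(r_i)\,\partial_iF\}.\tag{9}$$

Moments of the section through $r$ are ratios of integrals against $e^{-U(r+x)}\,dx$ over $x\in V$. Differentiating under the integral sign, which is justified by dominated convergence and $h_i>0$, shows that $\bar r$ and $\Gamma$ are continuously differentiable, with

$$\partial_i(r-\bar r)=\mathrm{Cov}_\pi(r,\varphi_i'),\qquad u_a^T(\partial_i\Gamma)u_b=-\sqrt{\lambda_a\lambda_b}\;T_{iab}.\tag{10}$$

Apply (9) to the $i$th coordinate of $\Gamma^q(r-\bar r)$. This function and its derivative have moments of all orders, because they are polynomials in $r$ and in conditional moments of $r$ and $\varphi_i'$. Sum over $i$ and condition on the section. Writing $e_i$ from now on for the standard basis vectors, we get

$$\mathrm E_\nu\,\mathrm{tr}\,\Gamma^{q+1}=\mathrm E_\nu(J_1+J_2),\tag{11}$$

where

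$$J_1=\sum_i\langle S_i\rangle\,e_i^T\Gamma^q\,\mathrm{Cov}_\pi(r,\varphi_i'),\qquad J_2=\sum_{i\in\mathcal L}e_i^T(\partial_i\Gamma^q)\,\mathrm{Cov}_\pi(r,S_i).$$

We bound $J_1$ and $J_2$ on a fixed section. Put $s=1+\max_is_i$.

In the eigenbasis,

$$J_1=\sum_a\lambda_a^{q+1/2}\,\mathrm{Cov}_\pi\Big(\xi_a,\ \sum_i\langle S_i\rangle u_{ai}\varphi_i'\Big).$$

Integration by parts along $u_a$ gives $\mathrm{Cov}_\pi(\xi_a,\sum_iu_{ai}\varphi_i')=\lambda_a^{-1/2}$. For $i\in\mathcal L$ we have $S_i(0)=S_*$, so $(\langle S_i\rangle-S_*)^2\le\ell^2(\bar r_i^2+s_i^2)$. The bounds on $d_i$ in Lemma 2 then show that $d_i(\langle S_i\rangle-S_*)^2\le C\ell^2s$ for every $i$. Split $\langle S_i\rangle=S_*+(\langle S_i\rangle-S_*)$ and apply (6) to the second part. This yields

$$J_1\le\ell\,\mathrm{tr}\,\Gamma^q+C\ell\sqrt s\ \mathrm{tr}\,\Gamma^{q+1/2}.\tag{12}$$

Turning to $J_2$, let $t_{ib}=\mathrm{Cov}_\pi(S_i,\xi_b)$. We have

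$$\sum_bt_{ib}^2\le\ell^2s_i^2,\qquad\sum_it_{ib}^2\le\ell^2\Psi\|\Gamma\|.\tag{13}$$

The first bound is Bessel's inequality together with the Lipschitz property of $S_i$. The second follows by applying (4) to $\sum_i\alpha_iS_i(r_i)$ for unit vectors $\alpha$.

By (10) and the product rule,

$$|J_2|\le q\sum_{a,b}\max(\lambda_a,\lambda_b)^{q-1}\lambda_a^{1/2}\lambda_b\sum_{i\in\mathcal L}|T_{iab}\,u_{ai}\,t_{ib}|.$$

For the terms with $\lambda_a\ge\lambda_b$, fix $a$ and apply Cauchy–Schwarz in $(i,b)$. By (7), (13) and (5), these terms contribute at most

$$Cq\Psi^{1/2}\sum_a\lambda_a^{q+1/2}\Big(\sum_{i\in\mathcal L}d_iu_{ai}^2\sum_bt_{ib}^2\Big)^{1/2}\le Cq\ell\,\Psi^{1/2}\sqrt s\ \mathrm{tr}\,\Gamma^{q+1/2}.$$

For the remaining terms, fix $b$ and apply Cauchy–Schwarz in $(i,a)$. Since $T_{iab}=T_{iba}$ and $\sum_a\lambda_au_{ai}^2=s_i^2$, they contribute at most

$$Cq\Psi^{1/2}\sum_b\lambda_b^q\Big(\sum_{i\in\mathcal L}d_is_i^2t_{ib}^2\Big)^{1/2}\le Cq\ell\,\Psi\sqrt s\ \|\Gamma\|^{1/2}\,\mathrm{tr}\,\Gamma^q.$$

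Combining these two bounds with (11) and (12), and using $\Psi\le Cq$, we find that

$$\mathrm E_\nu\,\mathrm{tr}\,\Gamma^{q+1}\le\ell\,\mathrm E_\nu\,\mathrm{tr}\,\Gamma^q+C\ell q^2\,\mathrm E_\nu\big\{\sqrt s\,\|\Gamma\|^{1/2}\,\mathrm{tr}\,\Gamma^q\big\}.\tag{14}$$

Let $Y=(\mathrm{tr}\,\Gamma^{q+1})^{1/(q+1)}$. Then $\|\Gamma\|\le Y$ and $\mathrm{tr}\,\Gamma^q\le N^{1/(q+1)}Y^q\le eY^q$. By Jensen's inequality,

$$\mathrm E_\nu s_i^{q+1}\le\mathrm E_\nu|r_i|^{q+1}\le(C\ell q)^{q+1}.$$

Hence $\|s\|_{L^{q+1}(\nu)}\le C\ell q$, and $\Lambda=\|Y\|_{L^{q+1}(\nu)}$ is finite. Hölder's inequality turns (14) into

$$\Lambda^{q+1}\le e\ell\,\Lambda^q+C\ell q^2(\ell q)^{1/2}\Lambda^{q+1/2}.$$

Thus $\Lambda\le C\ell^3q^5$. Markov's inequality gives $\nu(\|\Gamma\|>e\Lambda)\le e^{-q-1}$. □

*Proof of Theorem 2.* In (A), $X\,\mathrm{Cov}(\beta\mid y)\,X^T=4\sigma^2\Gamma\preceq4\sigma^2\|\Gamma\|H$, and $H=X(X^TX)^{-1}X^T$. Apply Proposition 1 with $q=\lceil\log(2n/\delta)\rceil$. □

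## 4 Convergence of the Markov chains

The latent variable $w_i$ carries Fisher information $1/|r_i|$ about $r_i$, so small residuals restrict the moves of the chain. We show that they cost only logarithmic factors. In this section $\eta=1/N$.

For an integer $k\ge\log(2N)$, put $\omega_i=h_i/\sqrt k$. Let $G_k$ be the set of $r\in\mathbb R^N$ such that

$$\sum_{i\in\mathcal L}\frac{v_i^2}{|r_i|_\eta+\omega_i}\le23k^{3/2}|v|^2\quad\text{for all }v\in V,\tag{15}$$

$$U\big(r\pm2k^{-1/2}He_i\big)\le U(r)+12\quad\text{for all }i\text{ and both signs}.\tag{16}$$

**Lemma 3.** $\nu(G_k^c)\le3Ne^{-2k}$.

*Proof.* We use the matrix Chernoff inequality (Tropp, 2012). If $Y_i$ are independent positive semi-definite $N\times N$ matrices with $\|Y_i\|\le R$ and $\|\sum_i\mathrm EY_i\|\le m$, then

$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le N(em/t)^{t/R}\qquad(t\ge em).$$

Take $Y_i=He_ie_i^TH/(|r_i|_\eta+\omega_i)$ for $i\in\mathcal L$, so that $R=\sqrt k$. The density of $r_i$ is at most $1/2$, and therefore $\mathrm E_\nu|r_i|_\eta^{-1}\le1+\operatorname{arcsinh}N\le3k$. With $m=3k$ and $t=23k^{3/2}$, we see that (15) fails with probability at most $Ne^{-2k}$.

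For (16), let $x=\pm2k^{-1/2}He_i$, so that $|x|^2\le4/k$. Consider the independent variables $\varphi_j(r_j+x_j)-\varphi_j(r_j)$. For $j\in\mathcal L$, the variable ranges over an interval of length $2|x_j|$. Since $\mathrm E_\nu\varphi_j'=0$, its mean is at most $2|x_j|\,\nu(|r_j|\le|x_j|)\le2x_j^2$. For $j\notin\mathcal L$, it is $\mathrm N(x_j^2/2,x_j^2)$.

The sum of these variables thus has mean at most $8$ and is sub-Gaussian with variance proxy $4/k$. It exceeds $12$ with probability at most $e^{-2k}$. A union bound over $i$ and the two signs completes the proof. □

**Lemma 4.** *On any section, the vector fields of Lemma 1(b) satisfy*

$$\Big\langle I_{G_k}\sum_{i\in\mathcal L}\frac{v_i^2}{|r_i|_\eta}\Big\rangle_\eta\le Ck^{3/2}(1+\Psi\|\Gamma\|).$$

*Proof.* By (15), the terms with $|r_i|_\eta\ge\omega_i$ contribute at most $46k^{3/2}\langle|v|^2\rangle_\eta\le Ck^{3/2}\Psi\|\Gamma\|$. In the other terms, $\eta<\omega_i$ and $|r_i|<\omega_i$.

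Fix $i\in\mathcal L$ with $\eta<\omega_i$. Decompose the section into lines parallel to $He_i/h_i$, and parametrize each line by $t=r_i$. Let $J=[-\omega_i,\omega_i]$. Only lines on which $J$ contains a point of $G_k$ contribute. On such a line, (16) and convexity show that $U$ stays within $12$ of its value at that point throughout $J$. So the density of $\pi_\eta$ is constant on $J$ up to a universal factor.

Since $\eta<\omega_i\le1$, we have $\int_J\varphi_{i,\eta}''\,dt\ge1$ and $\int_J|t|_\eta^{-1}dt\le Ck$. Writing $\dot v_i$ for the derivative along the line, the first of these facts gives

$$\sup_Jv_i^2\le2\min_Jv_i^2+4\omega_i\int_J\dot v_i^2\,dt\le2\int_J\varphi_{i,\eta}''v_i^2\,dt+4\omega_i\int_J\dot v_i^2\,dt.$$

Multiplying by the second and integrating over the lines, we get

$$\Big\langle I_{G_k}\,I(|r_i|<\omega_i)\frac{v_i^2}{|r_i|_\eta}\Big\rangle_\eta\le Ck\,\big\langle\varphi_{i,\eta}''v_i^2+\omega_i\dot v_i^2\big\rangle_\eta.\tag{17}$$

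View the derivative of $v$ as an $N\times N$ matrix $B$ with $B=HBH$. Then $\dot v_i=(He_i)^TBe_i/h_i$, so $\omega_i\dot v_i^2\le\omega_i|Be_i|^2/h_i\le|Be_i|^2$. Since $\sum_i|Be_i|^2=\|\nabla v\|_{HS}^2$, Lemma 1(b) bounds the sum of (17) over $i$ by $Ck$. □

*Proof of Theorem 1.* Since $\mathcal E_{K^*}\ge\mathcal E_K$, it suffices to treat $K$. Like H&K, we work through the conjugate chain on the latent variables.

First fix a section and an integer $k\ge\log(2N)$. Multiply the joint density of $(r,w)$ by $\exp\{-\sum_{i\in\mathcal L}\eta^2/(2w_i)\}$ and renormalize. By (2), under the new joint law $r\sim\pi_\eta$, and the $w_i$ are conditionally independent with laws $\mathrm{GIG}(\frac12,1,|r_i|_\eta^2)$. The new joint law is at most $e$ times the old one. Mark its expectations with a subscript $\eta$, and put $\mathcal E_\eta(f)=\mathrm E_\eta\mathrm{Var}_\eta(f\mid w)$. By (3) and $\pi\le e\pi_\eta$,

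$$\mathcal E_\eta(f)\le e\,\mathcal E_K(f),\qquad\mathrm{Var}_\pi(f)\le e\,\mathrm{Var}_{\pi_\eta}(f).\tag{18}$$

Define

$$g(w)=\mathrm E_\eta(f\mid w),\qquad F(r)=\mathrm E_\eta(g\mid r),\qquad W(r)=\mathrm{Var}_\eta(g\mid r).$$

Then $W\le\mathrm{osc}(f)^2$ and $\langle W\rangle_\eta\le\mathrm E_\eta(g-f)^2=\mathcal E_\eta(f)$. Two applications of the law of total variance give

$$\mathrm{Var}_{\pi_\eta}(f)\le2\,\mathcal E_\eta(f)+\mathrm{Var}_{\pi_\eta}(F).\tag{19}$$

The function $F$ is smooth. The score of $w_i$ with respect to $r_i$ is $r_i/|r_i|_\eta-r_i/w_i$. Since $1/w_i$ is inverse Gaussian with mean $|r_i|_\eta^{-1}$ and variance $|r_i|_\eta^{-3}$, this score has variance at most $|r_i|_\eta^{-1}$. The scores are conditionally independent, so Cauchy–Schwarz yields

$$(v\cdot\nabla F)^2\le W(r)\sum_{i\in\mathcal L}\frac{v_i^2}{|r_i|_\eta}.$$

Insert this bound in Lemma 1(b) and apply Cauchy–Schwarz separately on $G_k$ and $G_k^c$. On $G_k$ use Lemma 4. On $G_k^c$ bound the sum by $N|v|^2$ and $W$ by $\mathrm{osc}(f)^2$. Together with (18) and (19), this gives

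$$\mathrm{Var}_\pi(f)\le Ck^{3/2}(1+\Psi\|\Gamma\|)\,\mathcal E_K(f)+CN\Psi\|\Gamma\|\,\pi(G_k^c)\,\mathrm{osc}(f)^2.\tag{20}$$

Now let the section be random, and take $q=\lceil\log(6N/\delta)\rceil$. The expectation of $\pi(G_k^c)$ is $\nu(G_k^c)$. By Lemma 3 and Markov's inequality, $\pi(G_k^c)>e^{-k}$ with probability at most $3Ne^{-k}$. Sum over $k\ge q$ and use Proposition 1. With probability at least $1-6Ne^{-q}\ge1-\delta$,

$$\Psi\|\Gamma\|\le C\ell^3q^6\qquad\text{and}\qquad\pi(G_k^c)\le e^{-k}\ \text{ for all }k\ge q.$$

On this event, given $\gamma$, there is an integer $k$ with $q\le k\le C\log\{\ell N/(\delta\gamma)\}$ for which the coefficient of $\mathrm{osc}(f)^2$ in (20) is at most $\gamma$. The coefficient of $\mathcal E_K(f)$ is then at most $C\ell^3q^6k^{3/2}$, which proves (1). □

*Proof of Corollary 1.* Let $\alpha(\gamma)\ge1$ denote the coefficient of $\mathcal E_P$ in (1). Since $0\preceq P\preceq I$, we have $\mathrm{Var}_\pi(f)-\mathrm{Var}_\pi(Pf)\ge\mathcal E_P(f)$. Also, $P$ does not increase oscillation. Iterating (1) therefore gives

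$$\mathrm{Var}_\pi(P^tf)\le\big(e^{-t/\alpha(\gamma)}+\gamma\big)\,\mathrm{osc}(f)^2.\tag{21}$$

For (i), take $f=d\mu/d\pi$, $\gamma=(\epsilon/M)^2$ and $t\ge\alpha(\gamma)\log(1/\gamma)$. By reversibility,

$$\|\mu P^t-\pi\|_{TV}\le\tfrac12\mathrm{Var}_\pi(P^tf)^{1/2}\le\epsilon.$$

For (ii) and each $j\ge1$, set

$$\gamma_j=16^{-j}R^{-4},\qquad t_j=\lceil\alpha(\gamma_j)\log(1/\gamma_j)\rceil,\qquad f_j=f\,I(|f|\le2^jR^2).$$

Then $\|f-f_j\|_2\le2^{-j}$. Applying (21) to $f_j$ shows that $\|P^tf\|_2\le4\cdot2^{-j}$ for all $t\ge t_j$. The sum of the autocorrelations is thus at most $t_1+4\sum_{j\ge1}2^{-j}t_{j+1}$. Since $t_j\le C\ell^3\{j+\log(\ell NR/\delta)\}^9$, the result follows. □

## 5 Limits of the results

We close with two examples for the DA chain with a flat prior and $\tau=1/2$. Both use the following calculation.

Suppose that $e_1-e_2\in V$, and put $Z=r_1+r_2$. Given $Z$ and $r_3,\dots,r_n$, the coordinate $r_1$ has density proportional to $e^{-|t|-|Z-t|}$, which is flat between $0$ and $Z$. Hence

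$$\mathrm{Var}_\pi(r_1)\ge\langle Z^2\rangle/12,\qquad\langle|r_1|\rangle\le1+\langle|Z|\rangle.$$

Also, $\mathrm{Var}(r_1\mid w)\le w_1$ and $\mathrm E(w_1\mid r)=1+|r_1|$, so $\mathcal E_K(r_1)\le2+\langle|Z|\rangle$. Jensen's inequality, applied to the spectral measure of $r_1$, shows that the sum of its autocorrelations is at least

$$\frac{\mathrm{Var}_\pi(r_1)}{\mathcal E_K(r_1)}\ge\frac{\langle|Z|\rangle^2}{12\,(2+\langle|Z|\rangle)}.\tag{22}$$

Note that $r_1$ is an affine function of $\beta$.

*A logarithm is necessary.* Let $n=2p$, and let the columns of $X$ be $e_{2j-1}-e_{2j}$. Each sum $r_{2j-1}+r_{2j}$ is determined by the data. Under (A), these sums are independent with density $\zeta(t)=(1+|t|)e^{-|t|}/4$. With probability tending to one, one of them exceeds $\frac12\log n$. For that pair, (22) is at least $c\log n$. So the bound in Corollary 1(ii) cannot be made free of $n$.

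*Correct specification cannot be dropped.* Let $p=n-1$, and let the column space of $X$ be the orthogonal complement of $a=(1,1,n^{-1/2},\dots,n^{-1/2})^T$. Suppose that the errors are independent draws from a fixed law with median zero, finite variance and nonzero mean. The conditional medians are then modeled correctly, but the error law is not.

On the section, $Z=z_0-T$, where $z_0=a^Ty/(2\sigma)$ and $T=n^{-1/2}\sum_{i\ge3}r_i$. With probability tending to one, $|z_0|$ is of order $\sqrt n$. The posterior law of $(r_3,\dots,r_n)$ is the product Laplace law reweighted by $\zeta(z_0-T)$. Since $\log\zeta$ is $1$-Lipschitz,

$$\langle|T|\rangle\le\frac{\mathrm E_\nu\big(|T|e^{|T|}\big)}{\mathrm E_\nu\,e^{-|T|}}\le C$$

for large $n$. So the lower bound (22) is of order $\sqrt n$.

We do not claim that the powers of $\ell$ and of the logarithm in Theorem 1 are optimal. The theorem also gives no bound on $\|K\|$ itself, because the coefficient in (1) grows as $\gamma\to0$. We leave open whether, under (A), the inverse spectral gap and the mixing time from a cold start are polylogarithmic for every design.
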